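# Backward stable least Frobenius norm updating with a moving base point in quadratic amortized time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The least Frobenius norm update of a quadratic model on $m$ interpolation points in $\mathcal R^n$ is defined by a symmetric linear system. Powell's formula revises the inverse of its matrix in $\mathcal O(m^2)$ operations when a point is replaced. A shift of the base point costs $\mathcal O(m^2n)$ operations, however, and the stability property of the formula ignores the rounding errors of the update itself. We give a deterministic method that allows any replacements, any interpolation point as base point, and any scaling radius on every iteration, the amortized work being $\mathcal O(m^2)$. For each right hand side, it either solves the scaled system with backward error at most $\varepsilon$, or reports correctly that the scaled matrix is within $\varepsilon$ of singularity. This is proved for floating point arithmetic with significands of $\mathcal O(\log(m/\varepsilon))$ bits and unrestricted exponents. The word length does not depend on the number of iterations, on the ratios of distances between points, or on the conditioning of earlier systems. The method stores Cholesky factors instead of the inverse. An example shows that no word length gives Powell's formula the same accuracy.

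## 1. Introduction

Many algorithms for minimizing a function $F(x)$, $x\in\mathcal R^n$, without derivatives keep a quadratic model that agrees with $F$ at points $x_1,\ldots,x_m$, where $m\ge n+2$. When a point is replaced, Powell (2004a) corrects the model by the quadratic that restores interpolation and has the smallest second derivative matrix in the Frobenius norm.

Let one of the points, $z=x_b$, be the base point, and put $y_i=x_i-z$ and $d_i=\|y_i\|$. Norms are Euclidean or spectral unless stated otherwise. Up to a constant, the correction is $g^T(x-z)+\frac12\sum_{i\ne b}\lambda_i\{y_i^T(x-z)\}^2$, where $(\lambda,g)$ solves a linear system with the matrix

$$
W=\begin{pmatrix}A&Y^T\\ Y&0\end{pmatrix},\qquad A_{ij}=\tfrac12(y_i^Ty_j)^2,\quad i,j\ne b. \tag{1.1}
$$

Here $Y$ has the columns $y_i$, $i\ne b$. One solution of such a system gives the coefficients of a Lagrange function, or the values of all the Lagrange functions at a trial point. Powell's matrix has two more rows and columns, for $x_b$ and for the constant term. If its inverse is $H$ and its origin is $z$, then $W^{-1}$ is a principal submatrix of $H$.

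The theorem of Powell (2004a) provides, in $\mathcal O(m^2)$ operations, the inverse of the matrix obtained from $H^{-1}$ by overwriting the row and column of the replaced point, provided that a denominator is nonzero. Hence old errors in $H^{-1}$ do not grow if the update is exact. The origin has to stay fixed, however. The experiments of that paper lose all accuracy when the points cluster far from it, and the remedy there is a shift of origin that takes $\mathcal O(m^2n)$ operations. Moreover, an error that does not grow may still become dominant when the distances decrease.

Powell (2004b) improves the stability by factorizing the leading submatrix of $H$. This form is used, with occasional shifts, in NEWUOA and BOBYQA (Powell, 2006, 2009). For an extension of the variational problem, Powell (2013) employs truncated conjugate gradients. The rank two formula has been carried over to other norms by Xie and Yuan (2026), and to reflections of the points by Wu and Xie (2026). For general matrices, Ghadiri, Peng and Vempala (2023) prove that low rank updating of an inverse is backward stable, with a word length that is logarithmic in a bound on the condition numbers along the sequence. In our setting those condition numbers are unbounded, and a change of base point can alter $A$ by a matrix of rank $n$ or more. We know of no earlier error bound that covers changes of base point at quadratic cost.

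We measure errors after a scaling that treats each point according to its own distance from $z$. For a radius $r>0$, we define

$$
w_i=d_i\max\{d_i,r\},\qquad S=\begin{pmatrix}\operatorname{diag}(1/w_i)&0\\0&rI\end{pmatrix},\qquad V=SWS. \tag{1.2}
$$

The elements of the leading block of $V$ are at most $\frac12$, and the columns below them have length at most one, so $\|V\|\le 2m$. If some $d_i$, $i\ne b$, is zero, then $W$ is singular, and we regard the least singular value $\sigma_{\min}(V)$ as zero.

Bounds for $V$ include bounds for the customary matrix $V_0$ of the points scaled into the unit ball. Indeed, $r=\max_i d_i$ gives $V_0=DVD$ for a diagonal matrix with $\|D\|\le1$. On the other hand, $V$ can be well conditioned when the ratios $d_i/d_j$ are arbitrarily large.

We consider an arbitrary sequence of *replacements* of single points and of *requests*. A request consists of an index $b$, a radius $r$ and a vector $f$. For a given $\varepsilon\in(0,1)$, our method answers it either by the true statement $\sigma_{\min}(V)\le\varepsilon$, or by a vector $v$ such that

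$$
\|f-Vv\|\le\varepsilon\|v\|. \tag{1.3}
$$

Equivalently, $(V+E)v=f$ for some $E$ with $\|E\|\le\varepsilon$. The first $R$ replacements and requests take $\mathcal O(m^3+Rm^2)$ operations in total. We require only unrestricted exponents and a unit roundoff of at most $(\varepsilon/m)^C$, where $C$ is an absolute constant.

Section 2 gives two tests that detect some nearly singular systems. Section 3 shows that, when the tests are passed, movements of the base point cause few changes to the stored data on average. In Section 4 the equations are expressed through two positive definite matrices that do not depend on $r$. Section 5 updates factorizations for all radii simultaneously, and it ends with the theorem. Section 6 addresses the choice of $r$, an example where Powell's formula fails, and the limitations of the result.

## 2. Two tests on the positions of the points

We assume that the four arithmetic operations and square roots have relative errors of at most $u$, and that exponents are unrestricted and can be read and set. The data $r$ and $f$ are floating point numbers. The points are used only through differences of two points, whose components are assumed to be available with relative errors of at most $u$. This is automatic if the coordinates are floating point numbers.

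Let $\theta$ be the power of two in $[16m/\varepsilon,\,32m/\varepsilon)$. For nonnegative quantities, we write $\alpha\preceq\beta$ if $\alpha\le\theta^C\beta$ for an absolute constant $C$, and $\alpha\asymp\beta$ if also $\beta\preceq\alpha$. Fixed powers of $m$ are absorbed by this notation. We assume $u\le\theta^{-C_0}$, where the absolute constant $C_0$ is chosen after all the others. In particular, computed distances are correct to within one per cent.

A table of the distances between the current points is kept, at a cost of $\mathcal O(mn)$ per replacement. A request is *accepted* if the computed distances pass the following tests, which take $\mathcal O(m^2)$ operations.

1. The points are distinct, and $\max\{d_i,d_j\}\le\frac14\theta\|x_i-x_j\|$ for all $i\ne j$.
2. At least $n$ of the numbers $d_i$, $i\ne b$, are at most $\frac12\theta r$.

The true distances of an accepted request therefore satisfy

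$$
\max\{d_i,d_j\}\le\tfrac12\theta\,\|x_i-x_j\|,\qquad i\ne j, \tag{2.1}
$$

$$
d_i\le\theta r\quad\text{for at least $n+1$ indices $i$, including $b$}. \tag{2.2}
$$

**Lemma 1:** If a request is not accepted, then $\sigma_{\min}(V)\le\varepsilon$.

**Proof:** We may assume $d_i>0$ for $i\ne b$. If the first test fails, there are two indices with $d_i\ge d_j$ and $\|y_i-y_j\|\le8d_i/\theta$. Neither is $b$, because $\theta>8$. Letting $e_i$ denote a coordinate vector, we see that $S^{-1}(e_i-e_j)$ has length at least $w_i$, and that $V$ maps it to $SW(e_i-e_j)$. The component of this image that belongs to $x_k$ has modulus

$$
\frac{|y_k^T(y_i-y_j)|\;|y_k^T(y_i+y_j)|}{2w_k}\le\frac{8d_i^2}{\theta}\le\frac{8w_i}{\theta}.
$$

The last $n$ components form a vector of length $r\|y_i-y_j\|\le8w_i/\theta$. Hence $\sigma_{\min}(V)\le8\sqrt m/\theta\le\varepsilon$.

If the second test fails, there is a unit vector $g$ that is orthogonal to every $y_i$ with $d_i\le\theta r/4$. Each nonzero component of $V(0,g)$ then has modulus at most $r/d_i\le4/\theta$, which gives the same conclusion. $\square$

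The method answers a request that is not accepted by reporting this inequality, and it changes nothing. Apart from the points and their distances, the stored data are revised only at accepted requests. We regard every replacement as creating a new point, even if its position has occurred before.

**Lemma 2:** Let two distinct points $x$ and $\bar x$ be present at two accepted requests, whose base points are $z$ and $z'$, in either order. Then

$$
\max\{\|x-z\|,\|\bar x-z\|\}\le\theta\max\{\|x-z'\|,\|\bar x-z'\|\}. \tag{2.3}
$$

**Proof:** By (2.1), the left hand side is at most $\frac12\theta\|x-\bar x\|$. Now apply the triangle inequality through $z'$. $\square$

## 3. Changes to the base point

The method stores a *centre* $c$, which was the base point of some accepted request, and we put $a=z-c$. After each accepted request, the $m-1$ points other than $z$ are *registered*. When $x_i$ is registered, it receives a length $\omega_i$ and a *height* $h_i$, which are the computed values of

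$$
\omega_i=d_i,\qquad h_i=\omega_i+\|x_i-c\|. \tag{3.1}
$$

These numbers stay fixed until the point is *released*. Copies of the registered points and of the latest base point are retained.

At the first accepted request, we move the centre to $z$ and register all the other points. At a later accepted request, the centre is to be moved if the computed value of $\|z-c\|$ exceeds $\theta^3r$. A registered point is released for the first of the following reasons that applies.

- **(a)** It has been replaced, or it is the new base point.
- **(b)** Its new computed $d_i$ is outside $[\theta^{-4}\omega_i,\ \theta^4\omega_i]$.
- **(c)** The centre is to be moved, and the point was registered at a request that did not move the centre.

The other registered points are *kept*. Next we set $c=z$ if the centre is to be moved. Finally, we register every current point, except $z$, that was not kept.

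**Lemma 3:** After every accepted request, the registered points satisfy

$$
\omega_i\asymp d_i,\qquad h_i\asymp d_i+\|a\|, \tag{3.2}
$$

and $\|a\|\preceq r$ holds. For kept points, (3.2) also holds with the new base point and the old centre.

**Proof:** The relations $\omega_i\asymp d_i$ and $\|a\|\preceq r$ are enforced by the rules. The relation $h_i\asymp\omega_i+\|x_i-c\|$ holds at registration, and neither side changes while $c$ is fixed.

A point that is kept at a move was registered at a move, so it has $h_i=2\omega_i$. After the present move it satisfies $\|x_i-c\|=d_i\asymp\omega_i$. Thus the relation is established anew, and its constant does not accumulate.

Finally, $d_i+\|x_i-c\|$ and $d_i+\|a\|$ are within a factor of two of each other, whichever centre is used. $\square$

Rule (b) can release many points at once, so its cost has to be averaged.

**Lemma 4:** During the first $R$ replacements and requests, there are at most $R/n$ moves of the centre after the first one, and at most $18R$ releases.

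**Proof:** At a move other than the first, consider $n+1$ points that are within $\theta r$ of $z$, as given by (2.2). If two of them had been present at the previous move, Lemma 2 would place them within $\theta^2r$ of the old centre. We would then have $\|z-c\|\le(\theta^2+\theta)r<\frac12\theta^3r$, and no move would occur. Hence at least $n$ replacements separate consecutive moves.

There are at most $R$ releases of type (a). For type (b), we number the accepted requests consecutively. Let $z_\tau$ be the base point of request $\tau$, let $s_\tau=\|z_\tau-z_{\tau-1}\|$, and write $d(\tau)=\|x-z_\tau\|$ for a given point $x$.

A release of type (b) ends an *episode* $[\tau_1,\tau_2]$, which began with the registration of $x$. The point is present with $d(\tau)>0$ throughout the episode, and two episodes of one point share at most an end. Each episode either falls, meaning $d(\tau_2)<\theta^{-3}d(\tau_1)$, or rises, meaning $d(\tau_2)>\theta^3d(\tau_1)$.

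For a falling episode, let $\tau_0$ be its last request with $d(\tau_0)\ge\theta^{-2}d(\tau_1)$. We call the episode *low* at the requests $\tau\in(\tau_0,\tau_2]$, and we charge $\min\{1,s_\tau/d(\tau)\}$ to each of them. The triangle inequality gives

$$
\prod_{\tau_0<\tau\le\tau_2}\Big(1+\frac{s_\tau}{d(\tau)}\Big)\ \ge\ \frac{d(\tau_0)}{d(\tau_2)}\ >\ \theta\ >\ \exp(1). \tag{3.3}
$$

Therefore the charges of each falling episode add up to at least one.

We now bound the total charge to a fixed request $\tau$. Two episodes that are low at $\tau$ belong to different points, $x$ and $\bar x$ say. Let them begin at $\tau_1\le\bar\tau_1$. Both points are present at $\bar\tau_1$ and at $\tau$, so Lemma 2 provides

$$
\max\{d(\tau),\bar d(\tau)\}\ \ge\ \theta^{-1}\bar d(\bar\tau_1)\ >\ \theta\,\bar d(\tau).
$$

Thus any two of the distances $d(\tau)$ of low episodes differ by a factor of more than $\theta$.

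Further, at most one of these distances is less than $s_\tau/(\theta+1)$. Indeed, such a point has $d(\tau-1)\ge s_\tau-d(\tau)>\theta s_\tau/(\theta+1)$, so two such points would contradict Lemma 2 for the requests $\tau-1$ and $\tau$. Taking the distances in increasing order, we find that the charge to $\tau$ is at most

$$
3+(\theta+1)\sum_{j\ge2}\theta^{-j}\le4.
$$

Hence there are at most $4R$ falling episodes. The same argument with the requests in reverse order bounds the rising episodes by $4R$.

Finally, a release of type (c) undoes a registration at a request without a move. At such a request, the number of registrations equals the number of releases of types (a) and (b). Therefore there are at most $9R$ releases of type (c). $\square$

## 4. A positive definite form of the equations

For $y\in\mathcal R^n$ we define the matrix

$$
\Phi(y)=2^{-1/2}\{(y+a)(y+a)^T-aa^T\}. \tag{4.1}
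$$

Its Frobenius norm is at most $2\|y\|(\|y\|+\|a\|)$. These matrices are never formed, because their Frobenius inner products are

$$
\langle\Phi(y),\Phi(\bar y)\rangle=\tfrac12(y^T\bar y)^2+(y^T\bar y)(y^Ta+\bar y^Ta+\|a\|^2)+(y^Ta)(\bar y^Ta). \tag{4.2}
$$

When $y$ and $\bar y$ are differences of points, this expression is computed in $\mathcal O(n)$ operations, with an error of

$$
\mathcal O(nu)\,\|y\|\,\|\bar y\|\,(\|y\|+\|a\|)(\|\bar y\|+\|a\|). \tag{4.3}
$$

Let $\Gamma_1$ and $\Gamma_2$ be the Gram matrices, over the registered points, of

$$
p_i=y_i/\omega_i\qquad\text{and}\qquad P_i=\Phi(y_i)/(\omega_ih_i),
$$

respectively. Let $\Pi$ have the columns $p_i$, so that $\Gamma_1=\Pi^T\Pi$. Lemma 3 shows that the norms of all these objects are $\preceq1$.

Given an accepted request, let $\rho$ be the integer power of $\theta$ with $\rho\le r<\theta\rho$. We put $w_i'=\omega_i\max\{\rho,h_i\}$ and

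$$
D_1^0=\operatorname{diag}\big(\min\{1,\rho/h_i\}\big),\qquad D_2^0=\operatorname{diag}\big(\min\{1,h_i/\rho\}\big).
$$

Further, let $Z$ have the columns $\zeta_i=(y_i^Ta+\frac12\|a\|^2)\,y_i+\frac12(y_i^Ta)\,a$. By (4.2), the Gram matrix of the $\Phi(y_i)$ is $A+Z^TY+Y^TZ$. This is a version of the identity for shifts of origin in Section 5 of Powell (2004a). It gives

$$
M^0=\begin{pmatrix}D_2^0\Gamma_2D_2^0&D_1^0\Pi^T\\ \Pi D_1^0&0\end{pmatrix}=TVT^T,\qquad
T=\begin{pmatrix}\operatorname{diag}(w_i/w_i')&r^{-1}\operatorname{diag}(1/w_i')\,Z^T\\0&(\rho/r)\,I\end{pmatrix}. \tag{4.4}
$$

Lemma 3 implies $w_i'\asymp w_i$ and $\|\zeta_i\|\le d_i\|a\|(d_i+\|a\|)\preceq rw_i$. Hence $\|T\|\preceq1$ and $\|T^{-1}\|\preceq1$.

Let $\delta=\theta^{-k}$, where $k$ is a positive integer. We obtain $D_1$ and $D_2$ from $D_1^0$ and $D_2^0$ by setting to zero every element that is less than $\delta$. We also make the familiar quasidefinite regularization (see Vanderbei, 1995), which yields

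$$
M=\begin{pmatrix}D_2\Gamma_2D_2+\delta(D_1^2+D_2^2)&D_1\Pi^T\\ \Pi D_1&-\delta I\end{pmatrix}. \tag{4.5}
$$

We define the matrices

$$
K_1=\delta I+\delta^{-1}\Gamma_1,\qquad K_2=\delta I+\Gamma_2,\qquad K(\rho)=D_1K_1D_1+D_2K_2D_2. \tag{4.6}
$$

The equations $M(\lambda,g)=(f_1,f_2)$ are then equivalent to

$$
K(\rho)\,\lambda=f_1+\delta^{-1}D_1\Pi^Tf_2,\qquad g=\delta^{-1}(\Pi D_1\lambda-f_2). \tag{4.7}
$$

The diagonal elements of $D_1^2+D_2^2$ are in $[1,2]$. Therefore the eigenvalues of $K(\rho)$ are at least $\delta$, and $M$ is nonsingular even if $V$ is not.

**Lemma 5:** There is an absolute constant $k$ such that, at every accepted request, the vector $v^*=T^TM^{-1}Tf$ satisfies $(V+E)v^*=f$ with $\|E\|\le\frac12\varepsilon$.

**Proof:** By (4.4), the equation holds with $E=T^{-1}(M-M^0)T^{-T}$. We have $\|D_\nu-D_\nu^0\|\le\delta$ and $\|D_\nu\|\le\|D_\nu^0\|\le1$ for $\nu=1,2$. The bounds on $\Gamma_2$, $\Pi$ and $T^{-1}$ do not involve $k$. Hence $\|E\|\le\theta^C\delta$, where $C$ is independent of $k$, and any integer $k\ge C+1$ suffices. $\square$

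We fix this $k$, so $\delta\asymp1$ from now on.

The matrices $K_1$ and $K_2$ do not involve the radius. We revise them by *elementary changes* of two kinds. The first kind adds $\pm\xi\xi^T$ to one of them, for some vector $\xi$. The second kind inserts or deletes an index, together with its height, whose row and column in both matrices are those of the identity.

**Lemma 6:** At an accepted request after the first, let $j$ points be released. The new $K_1$ and $K_2$ are obtained from the old ones by $\mathcal O(1+j)$ elementary changes, and by $2n$ more if the centre is moved. All the intermediate matrices have eigenvalues $\asymp1$. Each vector $\xi$ has $\|\xi\|\preceq1$, and it can be computed from the points, lengths and heights in $\mathcal O(mn)$ operations with an error $\preceq u$.

**Proof:** Every stage below adds at most $n$ terms of the form

$$
\varphi\psi^T+\psi\varphi^T=\tfrac12(\varphi+\psi)(\varphi+\psi)^T-\tfrac12(\varphi-\psi)(\varphi-\psi)^T
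$$

to each matrix, with $\|\varphi\|,\|\psi\|\preceq1$. The matrices at both ends of a stage have eigenvalues at least $\delta$ and norms $\preceq1$, by Lemma 3. Within a stage we make all the additions before the subtractions, so the intermediate matrices have these properties too.

First we remove the released points one at a time, using the old base point and centre. One term with $\varphi=e_i$ turns the $i$-th row and column into those of the identity, $\psi$ being calculated from the Gram entries. The index is then deleted.

Secondly, we change the base point from $z$ to $z+s$, keeping the old centre. By (4.1), the changes to $p_i$ and $P_i$ are $-s/\omega_i$ and $-\Phi(s)/(\omega_ih_i)$, where $\Phi$ refers to the old base point. Every kept point has distances $\asymp\omega_i$ from both base points. Hence

$$
\|s\|\preceq\omega_i,\qquad \|s\|(\|s\|+\|a\|)\preceq\omega_ih_i.
$$

Let $\mu$ be the least $\omega_ih_i$ of the kept points; there is nothing to do if none is kept. We put $P_*=\Phi(s)/\mu$, which has norm $\preceq1$. The change to $\Gamma_2$ is the single term with

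$$
\varphi_i=\mu/(\omega_ih_i),\qquad \psi_i=\tfrac12\varphi_i\langle P_*,P_*\rangle-\langle P_i,P_*\rangle.
$$

The same construction, with $\mu=\min_i\omega_i$, $p_*=s/\mu$ and $\varphi_i=\mu/\omega_i$, applies to $\Gamma_1$. For $K_1$ we multiply $\psi$ by $\delta^{-1}$.

Thirdly, if the centre is moved, let $a$ and $Z$ refer to the new base point and the old centre. The move removes $Z^TY+Y^TZ$ from the Gram matrix of the $\Phi(y_i)$. Thus the change to $\Gamma_2$ consists of the $n$ terms with

$$
\varphi_i^{(l)}=\frac{\|a\|\,(y_i)_l}{\omega_ih_i},\qquad \psi_i^{(l)}=-\frac{(\zeta_i)_l}{\|a\|\,\omega_ih_i},\qquad l=1,\ldots,n.
$$

Their moduli are $\preceq1$ by the last statement of Lemma 3. The matrix $\Gamma_1$ is unchanged.

Finally, each registration is the reverse of a removal, using the new base point and centre.

The bounds on errors and work follow from these expressions and (4.3). No quantity that has been obtained by updating enters them. $\square$

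## 5. The updating of the Cholesky factors

For each integer power $\rho$ of $\theta$, we divide the indices into

$$
\mathcal I=\{i:h_i<\delta\rho\},\qquad \mathcal B=\{i:\delta\rho\le h_i\le\rho/\delta\},\qquad \mathcal F=\{i:h_i>\rho/\delta\},
$$

and we call $\mathcal B$ the *band* of $\rho$. On $\mathcal I$ we have $D_1=I$ and $D_2=0$, while on $\mathcal F$ we have $D_1=0$ and $D_2=I$. Therefore the $(\mathcal I,\mathcal F)$ block of $K(\rho)$ vanishes, and the band acts as a separator, as in nested dissection (George, 1973). Every index belongs to at most $2k+1$ bands. Hence only $\mathcal O(m)$ bands are nonempty, and

$$
\sum_\rho|\mathcal B|^2=\mathcal O(m^2),\qquad \sum_\rho|\mathcal B|^3=\mathcal O(m^3). \tag{5.1}
$$

Let $L_1$ be the lower triangular Cholesky factor of $K_1$ when the indices are in order of increasing height. Let $L_2$ be that of $K_2$ in the reverse order. We label submatrices by sets of indices. For every $\rho$, the set $\mathcal I$ comes first in $L_1$ and the set $\mathcal F$ comes first in $L_2$, each being followed by $\mathcal B$. Eliminating $\mathcal I$ and $\mathcal F$ from $K(\rho)$ therefore leaves the Schur complement

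$$
\Sigma(\rho)=\sum_{\nu=1}^2D_\nu[\mathcal B]\,L_\nu[\mathcal B,\mathcal B]\,L_\nu[\mathcal B,\mathcal B]^T\,D_\nu[\mathcal B]. \tag{5.2}
$$

Let $L(\rho)$ be its Cholesky factor. In the order $\mathcal I,\mathcal F,\mathcal B$, the Cholesky factor of $K(\rho)$ is

$$
\begin{pmatrix}
L_1[\mathcal I,\mathcal I]&0&0\\
0&L_2[\mathcal F,\mathcal F]&0\\
D_1[\mathcal B]L_1[\mathcal B,\mathcal I]&D_2[\mathcal B]L_2[\mathcal B,\mathcal F]&L(\rho)
\end{pmatrix}. \tag{5.3}
$$

We store $L_1$, $L_2$, and $L(\rho)$ for every nonempty band. By (5.1), these $\mathcal O(m^2)$ numbers give factorizations for all radii. Whenever $K_1$ and $K_2$ have eigenvalues $\asymp1$, so do $K(\rho)$ and its Schur complement $\Sigma(\rho)$.

We use two standard facts about matrices of order at most $m$ (Higham, 2002, Chapters 8 and 10). Substitution gives the exact solution of a triangular system whose elements have relative perturbations $\mathcal O(mu)$. Cholesky's method succeeds on a positive definite matrix $K$ if $m^2u\,\|K\|\,\|K^{-1}\|$ is below a suitable absolute constant, and it gives the exact factor of a matrix within $\mathcal O(m^2u)\|K\|$ of $K$.

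**Lemma 7:** The stored factors can be computed afresh in $\mathcal O(m^3)$ operations. Thereafter, each elementary change of Lemma 6 can be applied to all of them in $\mathcal O(m^2)$ operations. If $C_0$ is large enough, the errors in all the factors are $\preceq u$ during the first $m$ changes.

**Proof:** We give the exact formulae first. The fresh calculation uses (4.2), (4.6) and (5.2), and its cost follows from (5.1).

Let $K=LL^T$ be changed to $K+\sigma\xi\xi^T$, where $\sigma=\pm1$. Following Gill, Golub, Murray and Saunders (1974), we put

$$
q=L^{-1}\xi,\qquad t_0=1,\qquad t_j=1+\sigma\sum_{i\le j}q_i^2.
$$

The elimination of the first $j$ indices of $I+\sigma qq^T$ leaves the trailing part of $I+\sigma qq^T/t_j$. Hence, if $l_j$ is the $j$-th column of $L$, the new factor has the columns

$$
l_j^+=\Big(\frac{t_j}{t_{j-1}}\Big)^{1/2}l_j+\frac{\sigma q_j}{(t_jt_{j-1})^{1/2}}\sum_{i>j}q_i\,l_i. \tag{5.4}
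$$

When the sums are accumulated backwards, the work is of the order of the square of the dimension.

Suppose that this change is made to $K_1$. The same elimination shows that $\Sigma(\rho)$ changes by $\sigma\xi_\rho\xi_\rho^T$, where

$$
\xi_\rho=t_{|\mathcal I|}^{-1/2}\,D_1[\mathcal B]\,L_1[\mathcal B,\mathcal B]\,q[\mathcal B], \tag{5.5}
$$

and where $L_1$ is the factor before the change. For $K_2$ we replace $D_1,L_1,\mathcal I$ by $D_2,L_2,\mathcal F$. Thus $L(\rho)$ is also updated by (5.4), in $\mathcal O(|\mathcal B|^2)$ operations. The total work is $\mathcal O(m^2)$ by (5.1).

A change of the second kind inserts or deletes a row and column of the identity in $L_1$ and $L_2$. It affects $L(\rho)$ only if the index $i$ is in the band. The row and column of $i$ in $L(\rho)$ are then zero, except for the diagonal element $\{(D_1)_{ii}^2+(D_2)_{ii}^2\}^{1/2}$. In the computed factors, we simply insert or delete these rows and columns.

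We turn to rounding errors. All the exact matrices $K_1$, $K_2$ and $\Sigma(\rho)$ have eigenvalues in one interval $[\Lambda^{-1},\Lambda]$, with $\Lambda\preceq1$. We define the *defect* of a computed factor $\hat L$ of $K$ to be $\eta=\|\hat L\hat L^T-K\|$. The following estimates hold, with constants that do not depend on the number of changes, while the defects are at most $1/(4\Lambda)$ and $C_0$ is large enough.

Differentiation of $K=LL^T$ shows that $L^{-1}dL$ is the lower triangle of $L^{-1}(dK)L^{-T}$, with its diagonal halved. Integrating along the segment from $K$ to $\hat L\hat L^T$, we obtain

$$
\|\hat L-L\|\preceq\eta. \tag{5.6}
$$

It follows from (4.3), (5.6) and the standard facts that all the defects of a fresh calculation are $\preceq u$.

Next, let (5.4) be applied to $\hat L$ and to a vector $\hat\xi$ whose error is $\preceq u$. The matrix $\hat K^+=\hat L\hat L^T+\sigma\hat\xi\hat\xi^T$ has eigenvalues $\asymp1$. For these inputs, every $t_j$ lies between one and the last $t_j$, which is an eigenvalue of $\hat L^{-1}\hat K^+\hat L^{-T}$. Hence $t_j\asymp1$ and $\|q\|\preceq1$.

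The triangular solve gives $q$ with an error $\preceq u$. Each element of (5.4) then requires a bounded number of sums of at most $m$ terms, products, quotients and square roots. All the operands have moduli $\preceq1$, and all the divisors and arguments of roots are $\asymp1$. Therefore the result differs from the exact factor of $\hat K^+$ by an amount $\preceq u$, and its diagonal stays positive. Since the old error $\hat L\hat L^T-K$ enters $\hat K^+$ unchanged, the defect increases only by an amount $\preceq u$.

An insertion adds $\mathcal O(u)$ to a defect. A deletion replaces $\hat L\hat L^T$ by its principal submatrix minus $ll^T$, where $l$ is the deleted column without its diagonal element. The corresponding part of the exact factor is zero, so (5.6) gives $\|l\|\preceq\eta$. In every case, therefore,

$$
\eta^+\le\eta+\theta^C(u+\eta^2) \tag{5.7}
$$

for an absolute constant $C$. We take $C$ large enough that the initial defect is at most $\theta^Cu$. For sufficiently large $C_0$, induction over the first $m$ changes gives $\eta\le(2m+1)\theta^Cu$, together with $\eta^2\le u$ and $\eta\le1/(4\Lambda)$.

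We apply this argument first to $L_1$ and $L_2$, whose vectors $\xi$ have errors $\preceq u$ by Lemma 6. These two factors do not depend on any $L(\rho)$. By (5.6), the vectors (5.5) are then computed with errors $\preceq u$. Therefore the argument applies to every $L(\rho)$ as well, with a larger absolute constant. $\square$

The method is completed as follows. At the first accepted request, the factors are computed afresh. At a later one, we make the elementary changes of Lemma 6, unless their number since the last fresh calculation would then exceed $m$. In that case we compute the factors afresh instead, from the lengths, heights and centre given by Section 3. Finally, we evaluate $T^TM^{-1}Tf$ by means of (4.4), (4.7) and (5.3), and return the result $v$.

**Theorem:** There is an absolute constant $C$ with the following property. Let $m\ge n+2$ and $0<\varepsilon<1$, and let the arithmetic be that of Section 2, with $u\le(\varepsilon/m)^C$. For any initial points and any sequence of replacements and requests, the method answers each request either by the true statement $\sigma_{\min}(V)\le\varepsilon$, or by a vector that satisfies (1.3). It stores $\mathcal O(m^2)$ numbers. For every $R$, the first $R$ replacements and requests take $\mathcal O(m^3+Rm^2)$ operations. In particular, if the current matrix has $\kappa=\|V^{-1}\|\le1/(2\varepsilon)$, then a vector is returned, and

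$$
\|v-V^{-1}f\|\le2\kappa\varepsilon\,\|V^{-1}f\|. \tag{5.8}
$$

**Proof:** Since $m/\varepsilon\ge3$, a sufficiently large $C$ ensures $u\le\theta^{-C_0}$. Requests that are not accepted are covered by Lemma 1.

At an accepted request, the factor (5.3) has an error $\preceq u$ by Lemma 7, and its singular values are $\asymp1$. The matrices $T$, $\Pi$ and $D_1$ have norms $\preceq1$, and they are calculated directly with errors $\preceq u$. The answer is formed by a fixed number of matrix-vector products, vector operations and triangular solves. Hence $\|v-v^*\|\preceq u\|f\|$, where $v^*$ is defined in Lemma 5.

That lemma and $\|V\|\le2m$ give $\|f\|\le3m\|v^*\|$. For large enough $C_0$, we therefore have $\|v-v^*\|\le\varepsilon\|v^*\|/(8m)$. It follows that

$$
\|f-Vv\|\le\tfrac12\varepsilon\|v^*\|+2m\|v-v^*\|\le\tfrac34\varepsilon\|v^*\|\le\varepsilon\|v\|.
$$

If $\kappa\le1/(2\varepsilon)$, then Lemma 1 shows that the request is accepted. In this case $\|v-V^{-1}f\|\le\kappa\varepsilon\|v\|$, which implies (5.8).

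The initial table of distances and the first factorization take $\mathcal O(m^3)$ operations. The revision of the table, the tests, the rules of Section 3 and the final solve take $\mathcal O(m^2)$ operations each time. Lemmas 4 and 6 bound the number of elementary changes that are called for by

$$
\mathcal O(R)+2n\,(R/n)=\mathcal O(R).
$$

Each change that is made costs $\mathcal O(m^2)$. Each later fresh calculation costs $\mathcal O(m^3)$, and it occurs only when more than $m$ changes have been called for since the previous one. This gives the bound on the work. The bound on storage follows from (5.1). $\square$

## 6. An example and discussion

The theorem allows every radius. The next lemma shows that one simple choice is nearly best, in the sense that it needs only a constant multiple of the number of bits that any other choice needs. We write $\kappa(r)$ for $\|V^{-1}\|$.

**Lemma 8:** Let $W$ be nonsingular, and let $r_*$ be the $n$-th smallest of the distances $d_i$, $i\ne b$. Then $\kappa(r_*)\le\{m(1+\kappa(r))\}^C$ for every $r>0$, where $C$ is an absolute constant.

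**Proof:** Put $\kappa=\kappa(r)$ and $\gamma=m(1+\kappa)$. Choose a unit vector $g$ that is orthogonal to the $n-1$ shortest vectors $y_i$, $i\ne b$. The product $V(0,g)$ gives $1/\kappa\le\sqrt m\,r/r_*$, so $r\ge r_*/\gamma$. If also $r\le\gamma r_*$, then the two matrices $S$ differ by diagonal factors in $[1/\gamma,\gamma]$, and the result follows.

Otherwise, let $\lambda$ be a unit vector that is supported on the indices with $d_i\le r/\gamma$. The corresponding columns of the leading block of $V$ have elements at most $1/(2\gamma)$. The first block of $V(\lambda,0)$ thus has length at most $1/(2\kappa)$, which forces

$$
\Big\|\sum_i\lambda_i\,y_i/d_i\Big\|\ge\frac1{2\kappa}.
$$

Hence these indices are exactly the $n$ nearest ones, and the matrix $U$ of their unit directions has $\|U^{-1}\|\le2\kappa$.

At the radius $r_*$, the principal submatrix of $V$ on these indices and the last $n$ coordinates has the form $\left(\begin{smallmatrix}A'&U^T\\U&0\end{smallmatrix}\right)$, with $\|A'\|\le m$. Its inverse is therefore bounded by a fixed power of $\gamma$. The inverse of its Schur complement is the principal submatrix of $V^{-1}$ on the other indices, whose elements are $w_iw_j(W^{-1})_{ij}$. That submatrix has norm at most $\kappa$, because no $w_i$ increases when $r$ is reduced to $r_*$. The formula for a block inverse completes the proof. $\square$

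We now show that Powell's formula does not attain the accuracy of the theorem for any word length, even when the origin is always at the base point. Let binary significands have $p\ge4$ bits, and put $t=2^{1-p}$. We take $n=3$, $m=5$, $z=0$ and the orthogonal vectors

$$
s_1=(1,1,0)^T,\qquad s_2=(1,-1,0)^T,\qquad s_3=(0,0,1)^T.
$$

The initial points are $0,\ ts_1,\ s_2,\ s_3,\ -s_3$. We replace $s_2$ by $ts_2$, then $s_3$ by $ts_3$, and then $-s_3$ by $-ts_1$.

For the four sets we choose the radii $1,1,1,t$. After an orthogonal change of its last three coordinates, $V$ splits into one block for each direction. Put $\alpha=\min\{1,r/d\}$ and $\beta=\min\{1,d/r\}$ for a point at distance $d$. A direction with one point gives a block of determinant $-\alpha^2$, and a direction with two points gives $-\frac12(\alpha\beta'+\alpha'\beta)^2$. Here every $\alpha$ is at least $2^{-1/2}$, and each pair has a point with $\beta=1$. Thus all the determinants have modulus at least $\frac14$, so the four values of $\kappa$ are bounded independently of $p$.

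For any symmetric leading block $A$, Powell's matrix for one of these sets is nonsingular if $\lambda^TA\lambda\ne0$, where $\lambda\in\mathcal R^5$ spans the affine dependencies of the points. The leading block of its inverse is then

$$
\lambda\lambda^T/(\lambda^TA\lambda). \tag{6.1}
$$

Initially $\lambda=(-2,0,0,1,1)^T$ and $\lambda^TA\lambda=2$. The gradients of the Lagrange functions at zero are $s_1/(2t)$, $s_2/2$, $\pm s_3/2$ and minus their sum. The column of $H$ for the constant term is a coordinate vector. All these elements are stored exactly.

The remaining $3\times3$ block of $H$ is $-\frac12(t^2s_1s_1^T+s_2s_2^T)$. Rounding to nearest turns it into $-\frac12s_2s_2^T$, which adds $\Delta=\frac12t^2s_1s_1^T$. Because the trailing block of $H^{-1}$ is zero, direct multiplication shows that the only effect on $H^{-1}$ is to subtract $y_i^T\Delta y_j$ from $A_{ij}$. Thus the diagonal element of $A$ for the point $ts_1$ is changed from $\frac12d^4$ to zero, where $d=\|ts_1\|$, and nothing else changes.

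Let the three updates be made in exact arithmetic. The first three dependencies do not involve $ts_1$. The last one is $\lambda=(-2,1,0,0,1)^T$, for which $\lambda^TA\lambda$ has become $\frac32d^4$ instead of $2d^4$. All four perturbed matrices are therefore nonsingular. By the matrix determinant lemma, Powell's denominators are ratios of their determinants, so his theorem applies, and the false zero survives.

By (6.1), every nonzero second derivative matrix of a final Lagrange function is then $4/3$ times its true value, whatever the value of $p$. In contrast, the relative error bound (5.8) for this example can be made to tend to zero as $p$ increases.

Our result has several limitations. The bound on the work is amortized, and a single request may take $\mathcal O(m^3)$ operations. The method supplies products with the inverse, which give the correction to the model and the values of the Lagrange functions, but it does not supply all the elements of $H$. We have not analysed the errors that arise when successive corrections are added to a stored model. Finally, the constant $C$ has not been optimized, and the method has not been tested numerically, so we make no claim about its performance in ordinary double precision.
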